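# A SHORT PROOF OF FIRST-ORDER OPTIMALITY FOR CAPACITY-CONSTRAINED TREATMENT ALLOCATION WITH PROGNOSTIC COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baseline covariates can shorten an experiment that decides which groups receive a scarce treatment. A recent paper establishes this with an adaptive procedure that learns kernel regression functions, errs with probability at most $\delta$, and has first-order optimal expected stopping time. Its proof combines design convergence, empirical-process bounds, localization of a profile likelihood, and a separate termination argument. We give a shorter proof for the same procedure that needs none of these. Expanding a square reduces both prediction and profiling to four sums of independent vectors, and Burkholder's inequality controls all four. The stopping statistic then stays within a sublinear distance of a straight line, which gives termination and both sides of the limit at once. The argument also removes the assumption that the optimal design is unique and bounds the remainder.

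## 1 INTRODUCTION

When only some groups can be treated, a sequential experiment can be used to choose among the feasible allocations. Covariates that predict individual outcomes may shorten the experiment even if neither randomization nor deployment uses them. Anonymous (2026) studies this problem with Gaussian outcomes and unknown prognostic functions in a reproducing kernel Hilbert space (RKHS). The main result of that paper, its Theorem 2, states that an explicit procedure is $\delta$-correct. It also states that, if the information-optimal design is unique, the expected stopping time is asymptotic to the lower bound $T_{\mathrm F}^*(P)\log(1/\delta)$.

Two bodies of work bear on the proof. In pure exploration, Garivier & Kaufmann (2016) prove optimality through convergence of the sampling proportions, and Degenne & Koolen (2019) handle nonunique proportions by set-valued continuity. Degenne et al. (2019) and Poiani et al. (2025) instead add up the information gained in each round. These results concern one-parameter arms, with no regression function to learn. In sequential testing, Wasserman et al. (2020) obtain validity from predictable likelihoods, and Lai (1981) derives moments of stopping times from a strengthened law of large numbers for the log likelihood ratio. Agrawal et al. (2026) give growth conditions for optimal stopping with independent and identically distributed (i.i.d.) data. In the present problem, the difficulty is to prove such growth under adaptive sampling with an infinite-dimensional nuisance.

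The only earlier proof we know is that of Anonymous (2026), which uses seven auxiliary lemmas. It compares the evidence with a likelihood ratio against the least-favorable model under the limiting design. It must therefore show that the design converges and that the empirical null maximizer stays bounded. The prediction error needs its own concentration argument, and termination must be proved again when the optimal design is not unique. We ask:

> *Can a single pathwise estimate of the stopping statistic replace these separate arguments?*

It can, if the evidence is compared with the information in the cell counts actually observed. We show that the stopping statistic $Z_t$ satisfies

$$|Z_t-t/T_{\mathrm F}^*(P)|\le Kt^{1-\beta}\qquad\text{for all }t\ge1, \tag{1}$$

where $\beta>0$ and the random variable $K$ has finite moments of every order.

We make three **contributions**:

1. We control the learned predictor and the null profile by one algebraic expansion, without Rademacher complexities or localization.
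2. We prove the whole theorem for the unchanged procedure and every exploration exponent $\gamma\in(0,1)$. Beyond elementary facts, the proof uses only the inequalities of Burkholder and Ville.
3. We obtain a stronger conclusion from the same argument. The optimal design may be nonunique, and the stopping time has a power-saving remainder, almost surely and in every moment.

Several ingredients are borrowed. Lemma 4 adapts the round-by-round accounting of Poiani et al. (2025) to randomized designs. Treating an empirical covariance operator as a Hilbert-space average is standard in kernel regression (De Vito et al., 2005). The use of Eq. (1) is in the spirit of Lai (1981). From Anonymous (2026) we keep the Gaussian projection formula, the validity argument, and the separation of profiling, prediction, and numerical errors.

## 2 Problem Setup

**Deployment objective.** The model is that of Anonymous (2026). A unit has covariates $X\sim P_X$ and belongs to a group $G=g(X)\in\{1,\dots,M\}$, with $p_m=\mathbb P(G=m)>0$. A *cell* $c=(m,a)$ pairs a group with one of finitely many treatments. Its mean outcome is $\theta_c\in\mathbb R$, and we put $p_c=p_m$. The feasible allocations form a known set $\mathcal Z$ of $J\ge2$ vectors indexed by cells. The value of $z$ is $z^\top\theta$, and the true model has a unique best allocation $z^*$.

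A *comparison* is a difference $d=z-z'$ of distinct allocations. Let $\mathcal C(d)=\{c:d_c\ne0\}$, and let $\mathcal C$ be the union of these sets.

**Prognostic outcome model.** In cell $c=(m,a)$,

$$Y=\mu_c(X)+\varepsilon,\qquad \mu_c=\theta_c+r_c,\qquad r_c\in\mathcal R_c=\{\langle u,\widetilde\phi_c(\cdot)\rangle:\|u\|\le B_c\},$$

where $\varepsilon\sim N(0,\sigma_c^2)$ is independent of $X$ and $\sigma_c>0$. The feature map $\widetilde\phi_c$ takes values in a Hilbert space, is bounded, and satisfies $\mathbb E[\widetilde\phi_c(X)\mid G=m]=0$. Thus $\mathcal R_c$ is a ball in a centered RKHS. Vector expectations are Bochner integrals, so the features lie almost surely in a separable subspace. Only $\theta$ and $r$ are unknown, and $\mathcal P$ is the class of all such models $P=(\theta,r)$.

**Sequential experiment.** A design $q=(q_{m,a})$ gives a distribution over treatments in each group. The resource constraints define a compact convex set $\mathcal Q$ of designs. It contains a baseline $q^{(0)}$ that is positive on $\mathcal C$. In round $t$, a design $q_t\in\mathcal Q$ is chosen from the history $\mathcal F_{t-1}$. A fresh unit $X_t$ then arrives, receives $A_t\sim q_t(\cdot\mid G_t)$, and yields $Y_t$.

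Write $C_t=(G_t,A_t)$ and $N_c(t)=\sum_{s\le t}\mathbf 1\{C_s=c\}$. With the notation $pq=(p_cq_c)_c$, the conditional distribution of $C_t$ is $pq_t$.

**Fixed-confidence objective.** A procedure is *uniformly $\delta$-correct* if, under every $P\in\mathcal P$ with a unique best allocation, it stops and returns that allocation with probability at least $1-\delta$. Its cost is the expectation of its stopping time $\tau_\delta$.

## 3 Fixed-Confidence Sample Complexity

### 3.1 The Information Function

For a candidate regression function $\mu'_c=\theta'_c+r'_c$ in cell $c=(m,a)$, centering splits the Kullback-Leibler (KL) divergence from the truth into two parts:

$$D_c(\mu'_c)=\frac{(\theta'_c-\theta_c)^2+\mathbb E[\{r'_c(X)-r_c(X)\}^2\mid G=m]}{2\sigma_c^2}. \tag{2}$$

Let $H_{0,d}=\{(\theta',r')\in\mathcal P:d^\top\theta'\le0\}$. The full-covariate characteristic time is defined by

$$\frac1{T_{\mathrm F}^*(P)}=\sup_{q\in\mathcal Q}\ \min_{z\ne z^*}\ \inf_{(\theta',r')\in H_{0,z^*-z}}\ \sum_cp_cq_cD_c(\mu'_c). \tag{3}$$

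We need the same quantity at arbitrary weights $w\ge0$ and means $\vartheta$. Put $\|h\|_w^2=\sum_{c\in\mathcal C}w_ch_c^2/(2\sigma_c^2)$ and

$$I_d(w;\vartheta):=\inf_{d^\top\vartheta'\le0}\|\vartheta'-\vartheta\|_w^2=\frac{(d^\top\vartheta)_+^2}{2\sum_{c\in\mathcal C(d)}d_c^2\sigma_c^2/w_c}. \tag{4}$$

The equality follows from Cauchy-Schwarz, which is tight for shifts proportional to $(d_c\sigma_c^2/w_c)_c$. Both sides are zero if a weight in $\mathcal C(d)$ vanishes. Define

$$I(w;\vartheta)=\max_{z}\min_{z'\ne z}I_{z-z'}(w;\vartheta).$$

We omit the second argument when it is the true $\theta$.

**Proposition 1** (Properties of the information function)**.**

*(a) If $\vartheta$ has a unique best allocation $z$, then $I(w;\vartheta)=\min_{z'\ne z}I_{z-z'}(w;\vartheta)$. Otherwise $I(\cdot\,;\vartheta)=0$.*

*(b) The map $w\mapsto I(w)$ is nonnegative, positively homogeneous, superadditive, and Lipschitz.*

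*(c) For all $\vartheta$ and $w\ge0$, $\big|\sqrt{I(w;\vartheta)}-\sqrt{I(w)}\big|\le\|\vartheta-\theta\|_w$.*

*(d) We have $\inf_{H_{0,d}}\sum_{c\in\mathcal C(d)}w_cD_c(\mu'_c)=I_d(w)$, and $I^*:=\max_{q\in\mathcal Q}I(pq)=1/T_{\mathrm F}^*(P)\in(0,\infty)$.*

Appendix A.1 verifies these facts.

### 3.2 Full-Covariate Lower Bound

The following known bound explains why $T_{\mathrm F}^*(P)$ is the right benchmark.

**Theorem 1** (Lower bound; Anonymous, 2026)**.** *For any uniformly $\delta$-correct procedures with designs in $\mathcal Q$,*

$$\liminf_{\delta\downarrow0}\frac{\mathbb E_P[\tau_\delta]}{\log(1/\delta)}\ge T_{\mathrm F}^*(P).$$

Appendix A.2 recalls the standard argument for completeness. Our proof of Theorem 2 does not use it.

## 4 Adaptive Procedure

This section restates the procedure of Anonymous (2026). Ties are broken by fixed measurable rules.

### 4.1 Adaptive Design and Prognostic Learning

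**Adaptive design.** Let $(X_{c,i},Y_{c,i})$ be the $i$th observation in cell $c$, and let $\bar Y_{c,n}$ be the mean of the first $n$ outcomes there. Put $\widehat\theta_t=(\bar Y_{c,N_c(t)})_{c\in\mathcal C}$. If all cells in $\mathcal C$ have been sampled and $\widehat\theta_t$ has a unique best allocation $\widetilde z_t$, choose

$$\widehat q_t\in\arg\max_{q\in\mathcal Q}\ \min_{z\ne\widetilde z_t}I_{\widetilde z_t-z}(pq;\widehat\theta_t).$$

By Eq. (4), this objective is the reciprocal of the one minimized in Eq. (10) of Anonymous (2026). In all other cases take $\widehat q_t=q^{(0)}$. For a fixed $\gamma\in(0,1)$, the designs used are

$$q_1=q^{(0)},\qquad q_t=(1-t^{-\gamma})\widehat q_{t-1}+t^{-\gamma}q^{(0)}\quad(t\ge2). \tag{5}$$

**Prognostic learning.** For $n=1,2,4,\dots$, compute

$$\widehat\mu_{c,n}=\bar Y_{c,n}+\widehat r_{c,n},\qquad \widehat r_{c,n}\in\arg\min_{r'\in\mathcal R_c}\sum_{i\le n}\{Y_{c,i}-\bar Y_{c,n}-r'(X_{c,i})\}^2. \tag{6}$$

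This fit predicts observations $n+1,\dots,2n$ of the cell. The first observation is predicted by the zero function. The predictive density $\widehat p_t$ in round $t$ is Gaussian, with the current prediction as its mean and with variance $\sigma_{C_t}^2$.

### 4.2 Pairwise Evidence and Stopping

For a comparison $d$, consider the rounds $s\le t$ with $C_s\in\mathcal C(d)$. Let $L_t^{(d)}(Q)$ be the conditional likelihood of their outcomes under a model $Q$. Let $\widehat L_t^{(d)}$ be the product of $\widehat p_s(Y_s)$ over the same rounds. The null profile is $L_{0,t}^{\sup}(d)=\sup_{Q\in H_{0,d}}L_t^{(d)}(Q)$. A certified solver returns a bound $U_t(d)$ with

$$0\le\log U_t(d)-\log L_{0,t}^{\sup}(d)\le C_{\mathrm{opt}}\log(t+1). \tag{7}$$

The evidence and the stopping statistic are

$$\widetilde E_t(d)=\frac{\widehat L_t^{(d)}}{U_t(d)},\qquad Z_t=\max_z\min_{z'\ne z}\log\widetilde E_t(z-z').$$

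The procedure stops at $\tau_\delta=\inf\{t\ge1:Z_t\ge\log(J(J-1)/\delta)\}$. It returns an allocation whose log evidence against every competitor meets this threshold. Only the threshold involves $\delta$, so all the times $\tau_\delta$ are defined on one unstopped run.

**Theorem 2** (Validity and first-order optimality)**.** *Let $\gamma\in(0,1)$, assume Eq. (7) with $C_{\mathrm{opt}}<\infty$, and set $\beta=\min\{\gamma,(1-\gamma)/4\}$. All designs lie in $\mathcal Q$, and the procedure is uniformly $\delta$-correct for every $\delta\in(0,1)$. For each $P\in\mathcal P$ with a unique best allocation, there is a random variable $W$ with finite moments of every order such that, almost surely,*

$$\big|\tau_\delta-T_{\mathrm F}^*(P)\log(1/\delta)\big|\le W\{1+\log(1/\delta)\}^{1-\beta}\qquad\text{for all }\delta\in(0,1). \tag{8}$$

*In particular,*

$$\frac{\mathbb E_P[\tau_\delta]}{T_{\mathrm F}^*(P)\log(1/\delta)}\to1\qquad\text{as }\delta\downarrow0.$$

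This contains Theorem 2 of Anonymous (2026), which asserts the limit when the optimal design is unique. The proof, in Appendix B, has two steps. Under any sampling rule, $Z_t$ is close to $I(N(t))$. Under the rule in Eq. (5), $I(N(t))$ is close to $tI^*$. Table 1 shows what these steps replace.

Table 1: The two proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Regression error | Symmetrization, contraction, and multiplier bounds (Lemma 3) | Expand a square |
| Prediction loss | Blockwise Hoeffding and exponential martingale bounds (Lemma 4) | Use the expansion at both ends of a block |
| Null profile | Linear counts, localization, and a second uniform law (Lemmas 2 and 5) | Take the infimum of the expansion |
| Design | Convergence to the unique optimizer (Lemma 1) | Add up information values |
| Oracle likelihood ratio | Martingale Bernstein bound (Lemma 6) | Not needed |
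| Termination | Separate argument (Lemma 7) | Read from Eq. (1) |
| Lower half of the limit | Change of measure (Theorem 1) | Read from Eq. (1) |

Nonunique optimal designs arise in simple instances. Take two equal groups, binary treatment, unit variances, treatment effects $1$ and $-3$, and the three allocations that treat at most one group. Let the two experimental treatment probabilities $x$ and $y$ be unrestricted. By Eq. (4), the information against treating nobody is $x(1-x)/4\le1/16$. At $x=1/2$, the information against treating the second group is $4/[4+1/\{y(1-y)\}]$. Hence every design with $x=1/2$ and $y(1-y)\ge1/60$ is optimal.

## 5 Conclusion

The first-order optimality of the procedure follows from one expansion of the squared loss and superadditivity of information. Because the evidence is compared with the observed cell counts, the designs never have to converge. Anonymous (2026) lists nonunique optimal designs as a limitation that calls for set-valued tracking. Theorem 2 shows that the existing procedure already handles them.

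**Limitations and future work.** We keep the original model, including known variances and a known centering distribution. We have not optimized $\beta$, and the moments of $W$ depend on the instance. Our intermediate $t^{3/4}$ bound on the prediction loss is cruder than the nearly $\sqrt t$ upper bound in the original proof. The exact second-order behavior of the stopping time is not determined here.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A The Information Function and the Lower Bound

### A.1 Proof of Proposition 1

*Proof.* (a) By Eq. (4), $I_{z-z'}(w;\vartheta)=0$ whenever $z'$ is at least as good as $z$ under $\vartheta$.

(b) By (a) and Eq. (4), $I$ is an infimum of nonnegative linear functions of $w$. This gives the first three properties. The closed form in Eq. (4) is continuous on $\{w\ge0\}$. In the interior, for $c\in\mathcal C(d)$ and with $a_c=d_c^2\sigma_c^2$,

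$$0\le\frac{\partial I_d}{\partial w_c}=\frac{(d^\top\theta)_+^2}{2a_c}\left(\frac{a_c/w_c}{\sum_{c'\in\mathcal C(d)}a_{c'}/w_{c'}}\right)^2\le\frac{(d^\top\theta)_+^2}{2a_c}.$$

So each $I_d$ is Lipschitz, and hence so is $I$.

(c) The quantity $\sqrt{I_d(w;\vartheta)}$ is the distance from $\vartheta$ to a fixed set in the seminorm $\|\cdot\|_w$. It is therefore 1-Lipschitz for that seminorm. Maxima and minima preserve this property.

(d) The null restricts only the means in $\mathcal C(d)$, and Eq. (2) is smallest at $r'_c=r_c$. This proves the first identity and turns Eq. (3) into $\sup_qI(pq)$. The supremum is attained by continuity and compactness. It is positive because $I(pq^{(0)})>0$. □

### A.2 Proof of Theorem 1

*Proof.* We follow Kaufmann et al. (2016). Assume $\delta<1/2$ and $\mathbb E_P[\tau_\delta]<\infty$, and put $w=\mathbb E_P[N(\tau_\delta)]$. Since $\{\tau_\delta\ge t\}\in\mathcal F_{t-1}$, we have $w=\mathbb E_P[\tau_\delta]\,p\bar q$, where $\bar q=\mathbb E_P[\sum_{t\le\tau_\delta}q_t]/\mathbb E_P[\tau_\delta]\in\mathcal Q$.

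Fix $z\ne z^*$. Let $\theta'$ agree with $\theta$ outside $\mathcal C$, have a unique best allocation, and satisfy $(z^*-z)^\top\theta'<0$. By Wald's identity, the KL divergence between the stopped experiments under $P$ and $(\theta',r)$ is $\|\theta'-\theta\|_w^2$. The output $z^*$ has probability at least $1-\delta$ under the first model and at most $\delta$ under the second. Data processing gives

$$\|\theta'-\theta\|_w^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$

Ties lie in finitely many hyperplanes, so on the coordinates in $\mathcal C$ these $\theta'$ are dense in the null half-space. Minimizing over $\theta'$ and $z$ shows that the right side is at most $I(w)\le\mathbb E_P[\tau_\delta]I^*$. Divide by $\log(1/\delta)$ and let $\delta\downarrow0$. □

## B Proof of the Adaptation Theorem

We use two classical inequalities.

- **Burkholder's inequality** (Burkholder, 1973; Pinelis, 1994, Theorem 2.6). For each $\nu\ge2$ there is a finite $A_\nu$ such that martingale differences $\xi_i$ in a separable Hilbert space satisfy $\mathbb E\|\sum_{i\le n}\xi_i\|^\nu\le A_\nu\,\mathbb E(\sum_{i\le n}\|\xi_i\|^2)^{\nu/2}$.
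- **Ville's inequality** (Ville, 1939). A nonnegative martingale started at one ever reaches a level $x>0$ with probability at most $1/x$.

Fix $P$ with a unique best allocation. We realize the experiment in the usual reward-stack form (Lattimore & Szepesvári, 2020, Section 4.6). Independently for each cell $c=(m,a)$, draw in advance an i.i.d. sequence $(X_{c,i},\varepsilon_{c,i})_{i\ge1}$ with law $P_X(\cdot\mid G=m)\otimes N(0,\sigma_c^2)$. Put $Y_{c,i}=\mu_c(X_{c,i})+\varepsilon_{c,i}$. In round $t$, draw $C_t$ from $pq_t$ and reveal the next unused observation of that cell. This has the correct law because treatment depends on the current unit only through its group.

Call a random variable *tame* if all its absolute moments are finite. Sums, products, and positive powers of nonnegative tame variables are tame. Below, $K\ge1$ denotes a tame variable that may increase from one occurrence to the next. It may depend on the entire run, but never on a time index, on $\delta$, or on a candidate regression function. Each bound involving $K$ holds almost surely for all of these simultaneously.

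For $\mu'\in\mathbb R+\mathcal R_c$, define the excess loss

$$\ell_{c,n}(\mu')=\frac1{2\sigma_c^2}\sum_{i\le n}\Big[\{Y_{c,i}-\mu'(X_{c,i})\}^2-\varepsilon_{c,i}^2\Big].$$

It is the log likelihood ratio of $\mu_c$ against $\mu'$ on the first $n$ observations of the cell.

### B.1 Auxiliary lemmas

**Lemma 1** (Martingale envelope)**.** *Let $S_n=\sum_{i\le n}\xi_i$ be a sum of martingale differences in a separable Hilbert space, with $\sup_i\mathbb E\|\xi_i\|^\nu<\infty$ for every $\nu\ge2$. Then $\|S_n\|\le Kn^{3/4}$ for all $n$.*

*Proof.* The inequalities of Burkholder and Jensen give $\mathbb E\|S_n\|^\nu\le A'_\nu n^{\nu/2}$ with $A'_\nu$ finite. For every $\nu>4$,

$$\mathbb E\sup_{n\ge1}\big(n^{-3/4}\|S_n\|\big)^\nu\le A'_\nu\sum_{n\ge1}n^{-\nu/4}<\infty.\qquad\square$$

**Lemma 2** (Expansion of the excess loss)**.** *For all $c\in\mathcal C$, $n\ge1$, and $\mu'=\theta'+r'$ with $\theta'\in\mathbb R$ and $r'\in\mathcal R_c$,*

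$$|\ell_{c,n}(\mu')-nD_c(\mu')|\le K(1+|\theta'-\theta_c|)\,n^{3/4}, \tag{9}$$

$$|\bar Y_{c,n}-\theta_c|\le Kn^{-1/4}. \tag{10}$$

*Proof.* There are finitely many cells, so fix one. Write $\phi_i=\widetilde\phi_c(X_{c,i})$, $\varepsilon_i=\varepsilon_{c,i}$, $h=\theta'-\theta_c$, and $r'-r_c=\langle u,\widetilde\phi_c\rangle$ with $\|u\|\le2B_c$. The residual of $\mu'$ is $\varepsilon_i-h-\langle u,\phi_i\rangle$. In the Hilbert tensor product, $\langle u,\phi_i\rangle^2=\langle u\otimes u,\phi_i\otimes\phi_i\rangle$ and $\|u\otimes u\|=\|u\|^2$.

Square the residual and subtract Eq. (2). The terms in $h^2$ cancel, leaving

$$\begin{aligned}2\sigma_c^2\{\ell_{c,n}(\mu')-nD_c(\mu')\}={}&2h\Big\langle u,\sum_{i\le n}\phi_i\Big\rangle-2h\sum_{i\le n}\varepsilon_i-2\Big\langle u,\sum_{i\le n}\varepsilon_i\phi_i\Big\rangle\\&+\Big\langle u\otimes u,\sum_{i\le n}\big(\phi_i\otimes\phi_i-\mathbb E[\phi_i\otimes\phi_i]\big)\Big\rangle.\end{aligned}$$

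None of the four sums involves $h$ or $u$. Each has centered i.i.d. terms with all moments finite, so Lemma 1 bounds its norm by $Kn^{3/4}$. Cauchy-Schwarz gives Eq. (9).

Finally, write $r_c=\langle u_c,\widetilde\phi_c\rangle$. Then $n(\bar Y_{c,n}-\theta_c)=\langle u_c,\sum_{i\le n}\phi_i\rangle+\sum_{i\le n}\varepsilon_i$, which gives Eq. (10). □

**Lemma 3** (Evidence and observed information)**.** *For every comparison $d$ and all $t\ge1$,*

$$|\log\widetilde E_t(d)-I_d(N(t))|\le Kt^{3/4}.$$

*Proof.* Write

$$\log\widetilde E_t(d)=\log\frac{L_t^{(d)}(P)}{L_{0,t}^{\sup}(d)}-\log\frac{L_t^{(d)}(P)}{\widehat L_t^{(d)}}-\log\frac{U_t(d)}{L_{0,t}^{\sup}(d)}. \tag{11}$$

The last term is $O(t^{3/4})$ by Eq. (7).

*Null profile.* The first term equals $\inf_{H_{0,d}}\sum_{c\in\mathcal C(d)}\ell_{c,N_c(t)}(\mu'_c)$. Since $(\theta'-\theta_c)^2\le2\sigma_c^2D_c(\mu')$, the arithmetic-geometric mean inequality gives

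$$K|\theta'-\theta_c|\,n^{3/4}\le t^{-1/4}nD_c(\mu')+\tfrac12\sigma_c^2K^2t^{1/4}n^{1/2}.$$

Hence Eq. (9) implies, for $0\le n\le t$ and every $\mu'$,

$$(1-t^{-1/4})\,nD_c(\mu')-Kt^{3/4}\le\ell_{c,n}(\mu')\le(1+t^{-1/4})\,nD_c(\mu')+Kt^{3/4}.$$

Set $n=N_c(t)$, sum over $\mathcal C(d)$, and take infima over $H_{0,d}$. Both factors $1\pm t^{-1/4}$ are nonnegative. By Proposition 1(d), the first term of Eq. (11) is therefore within $t^{-1/4}I_d(N(t))+Kt^{3/4}$ of $I_d(N(t))$. This error is at most $Kt^{3/4}$, because $I_d(N(t))\le t\,I_d(1,\dots,1)$.

*Prediction.* Fix a cell and a dyadic $n$. The functions $\widehat\mu_{c,n}$ and $\bar Y_{c,n}+r_c$ have the same intercept, which is within $K$ of $\theta_c$ by Eq. (10). For both functions, the error in Eq. (9) at any sample size $k$ is thus at most $Kk^{3/4}$.

By Eq. (6), $\ell_{c,n}(\widehat\mu_{c,n})\le\ell_{c,n}(\bar Y_{c,n}+r_c)$. Applying Eq. (9) to both sides, and then Eq. (10), gives

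$$nD_c(\widehat\mu_{c,n})\le\frac{n(\bar Y_{c,n}-\theta_c)^2}{2\sigma_c^2}+Kn^{3/4}\le Kn^{3/4}.$$

One more use of Eq. (9) yields

$$|\ell_{c,k}(\widehat\mu_{c,n})|\le kD_c(\widehat\mu_{c,n})+Kk^{3/4}\le Kn^{3/4},\qquad n\le k\le2n. \tag{12}$$

An unsampled cell contributes nothing to $\log\{L_t^{(d)}(P)/\widehat L_t^{(d)}\}$. A cell in $\mathcal C(d)$ with $N=N_c(t)\ge1$ contributes exactly

$$\ell_{c,1}(0)+\sum_{n\in\{1,2,4,\dots\},\ n<N}\Big\{\ell_{c,\min(2n,N)}(\widehat\mu_{c,n})-\ell_{c,n}(\widehat\mu_{c,n})\Big\}.$$

The variable $\ell_{c,1}(0)$ is tame. By Eq. (12), the sum has absolute value at most $K\sum_{j\ge0:\,2^j<t}2^{3j/4}\le Kt^{3/4}$. Summing over cells bounds the second term of Eq. (11). □

**Lemma 4** (Growth of the observed information)**.** *For all $t\ge1$,*

$$|I(N(t))-tI^*|\le Kt^{1-\beta}.$$

*Proof. Exploration.* Let $n_t=\min_{c\in\mathcal C}N_c(t)$ and $\lambda=\frac12\min_{c\in\mathcal C}p_cq_c^{(0)}>0$. For $c\in\mathcal C$, Eq. (5) gives

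$$\mathbb E\big[2^{-\mathbf 1\{C_s=c\}}\mid\mathcal F_{s-1}\big]=1-\tfrac12p_cq_{s,c}\le e^{-\lambda s^{-\gamma}}.$$

Iterating gives $\mathbb E[2^{-N_c(t)}]\le e^{-\lambda t^{1-\gamma}}$. By Markov's inequality and a union bound, $\mathbb P(n_t\le\lambda t^{1-\gamma})\le|\mathcal C|(2/e)^{\lambda t^{1-\gamma}}$. Thus, for every $\nu\ge1$,

$$\mathbb E\sup_{t\ge1}\Big(\frac{t^{1-\gamma}}{1+n_t}\Big)^\nu\le\lambda^{-\nu}+\sum_{t\ge1}t^\nu\,\mathbb P(n_t\le\lambda t^{1-\gamma})<\infty.$$

In other words, $(1+n_t)^{-1}\le Kt^{-(1-\gamma)}$.

*One round.* Suppose $n_t\ge1$. By Proposition 1(a), $\widehat q_t$ maximizes $q\mapsto I(pq;\widehat\theta_t)$. This includes the case of an empirical tie, where the function is zero. By Eq. (10), $\|\widehat\theta_t-\theta\|_{pq}\le e_t:=Kn_t^{-1/4}$ for every design $q$. Let $q^*$ be any maximizer of $I(pq)$. Two uses of Proposition 1(c) give

$$\sqrt{I(p\widehat q_t)}\ge\sqrt{I(p\widehat q_t;\widehat\theta_t)}-e_t\ge\sqrt{I(pq^*;\widehat\theta_t)}-e_t\ge\sqrt{I^*}-2e_t.$$

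Since $I(p\widehat q_t)\le I^*$, it follows that $I^*-I(p\widehat q_t)\le4\sqrt{I^*}\,e_t$. Therefore

$$I^*-I(p\widehat q_t)\le K(1+n_t)^{-1/4}\le Kt^{-(1-\gamma)/4}.$$

Taking $K\ge I^*$ makes this true when $n_t=0$ as well. By Eq. (5) and Proposition 1(b), for $s\ge2$,

$$I(pq_s)\ge(1-s^{-\gamma})\,I(p\widehat q_{s-1})\ge I^*-Ks^{-\beta}.$$

The resulting bound also holds at $s=1$, because $K\ge I^*$.

*Summation.* Put $\Lambda(t)=\sum_{s\le t}pq_s$. The average design belongs to $\mathcal Q$, so homogeneity and superadditivity give

$$tI^*\ge I(\Lambda(t))\ge\sum_{s\le t}I(pq_s)\ge tI^*-Kt^{1-\beta}.$$

The process $N(t)-\Lambda(t)$ is a martingale with bounded increments. Lemma 1 and the Lipschitz property of $I$ give $|I(N(t))-I(\Lambda(t))|\le Kt^{3/4}$. The claim follows because $\beta<1/4$. □

### B.2 Proof of Theorem 2

*Proof. Feasibility.* Each design in Eq. (5) is a convex combination of members of $\mathcal Q$.

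*Stopping time.* The quantities $Z_t$ and $I(N(t))$ are the same max-min of $\log\widetilde E_t(d)$ and $I_d(N(t))$, respectively. Lemma 3 therefore gives $|Z_t-I(N(t))|\le Kt^{3/4}$. Together with Lemma 4, this proves Eq. (1). With $T=T_{\mathrm F}^*(P)$, write it as

$$|TZ_t-t|\le Kt^{1-\beta},\qquad t\ge1, \tag{13}$$

and keep this $K\ge1$ fixed from now on.

Let $x=T\log(J(J-1)/\delta)>0$, so that $\tau=\tau_\delta$ is the first time at which $TZ_t\ge x$. Eq. (13) implies $Z_t\to\infty$, so $\tau$ is almost surely finite. Applying Eq. (13) at times $\tau-1$ and $\tau$ gives

$$\tau-1-K\tau^{1-\beta}\le x\le\tau+K\tau^{1-\beta},$$

where the left inequality is trivial if $\tau=1$. Hence $|\tau-x|\le2K\tau^{1-\beta}$.

If $\tau^\beta\ge4K$, this bound is at most $\tau/2$, and so $\tau\le2x$. In every case, then, $\tau\le2x+(4K)^{1/\beta}$. Substituting back,

$$|\tau-x|\le2K\{2x+(4K)^{1/\beta}\}^{1-\beta}.$$

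Since $x-T\log(1/\delta)$ is a constant and $K$ is tame, Eq. (8) follows. Taking expectations in Eq. (8) and dividing by $T\log(1/\delta)$ gives the limit.

*Correctness.* Let $z\ne z^*$ and $d=z-z^*$. Then $P\in H_{0,d}$, so Eq. (7) gives

$$\widetilde E_t(d)\le\widehat L_t^{(d)}/L_t^{(d)}(P).$$

In round $s$, the right side is multiplied either by one or by the ratio of $\widehat p_s(Y_s)$ to the true conditional density at $Y_s$. The density $\widehat p_s$ is determined by $\mathcal F_{s-1}$, $X_s$, and $A_s$, so this factor has conditional mean one. The right side is thus a nonnegative martingale started at one.

Returning $z$ requires this martingale to reach $J(J-1)/\delta$. By Ville's inequality and a union bound over the $J-1$ wrong allocations, a wrong output has probability at most $\delta/J$. The procedure stops almost surely, so it returns $z^*$ with probability at least $1-\delta$. This holds for every $P\in\mathcal P$ with a unique best allocation. □
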